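\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\md}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\rvx}{\mathbf{x}}
\newcommand{\rvz}{\mathbf{z}}
\newcommand{\rvw}{\mathbf{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Error Bounds for Tweedie Moment Projected Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

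\begin{abstract}
Tweedie Moment Projected Diffusions (TMPD) turn a diffusion prior into an approximate posterior sampler for a linear inverse problem. The guarantee of Boys et al.\ covers priors whose log-density relative to a Gaussian is bounded and Lipschitz. It has an unspecified constant and diverges with the time horizon. We prove that, for every prior, the Kullback--Leibler (KL) error of TMPD, averaged over observations, is at most the KL divergence of the prior from the nearest Gaussian. This holds in every dimension and for every operator, noise level and horizon, and the constant $1$ is optimal. We also obtain (i) a bound for each fixed observation that implies the earlier theorem, needs neither of its hypotheses, and has the optimal order in the size of the perturbation, (ii) the exact worst-case mean KL error $\frac{M-1}{M+1}\log M$ over priors within a factor $M$ of a Gaussian, and (iii) an exact formula for the error on path space. The formula shows that TMPD is asymptotically exact for large classes of priors far from every Gaussian, given $o(\sqrt{d_x})$ delocalised measurements of a $d_x$-dimensional signal.
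\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model \citep{song2021score} trained on clean signals can serve as the prior $p$ in a Bayesian inverse problem. Sampling the posterior requires the likelihood of the observation given a noised signal, which the model does not supply. Guidance methods approximate this likelihood. DPS \citep{chung2023} uses the denoising mean, and $\Pi$GDM \citep{song2023} adds an isotropic covariance. TMPD \citep{boys2024} uses the true denoising covariance, obtained from the Jacobian of the denoiser. The same approximation appears in \citet{finzi2023} and \citet{rozet2024}.

TMPD is exact for Gaussian priors, and Theorem~1 of \citet{boys2024} quantifies the effect of a perturbation. Suppose that
\begin{equation}\label{eq:hyp}
p=e^{\Phi}\gamma,\qquad \gamma=\cN(\mu_0,\Sigma_0),\qquad 1/M\le e^{\Phi}\le M,\qquad |\nabla\Phi|\le L .
\end{equation}
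Their theorem states that the posterior $p^y$ and the output law $q^y$ of TMPD with horizon $T$ satisfy
\begin{equation}\label{eq:old}
\TV{p^y-q^y}\le c\,(1+T^{1/2})\Big((M^{5/2}-1)(L^{1/2}+1)+L^{1/2}\Big),
\end{equation}
where $c$ depends in an unspecified way on $y$, the observation model and $\gamma$. To our knowledge, this remains the best guarantee for TMPD with a non-Gaussian prior. It diverges as $T\to\infty$, although a large $T$ is needed to start the sampler from noise. Its hypotheses also exclude a mixture of two distinct translates of a Gaussian.

The purpose of this paper is to find the sharp form of this guarantee. Our main inequality is
\begin{equation}\label{eq:headline}
\E\,\KL(p^Y\|q^Y)\le \KL(p\|\gamma)\qquad\text{for every prior $p$ and every Gaussian $\gamma$,}
\end{equation}
where $Y$ is the random observation. The constant $1$ cannot be lowered. For each fixed $y$ we prove $\TV{p^y-q^y}\le c\sqrt{\KL(p\|\gamma)}$, with an explicit $c$ that involves neither $T$ nor the signal dimension. Under \eqref{eq:hyp}, this replaces the right side of \eqref{eq:old} by a multiple of $\min\{\log M,\|\Sigma_0\|^{1/2}L\}$.

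The proofs start from the fact that the drift of TMPD is a linear regression of the signal on the observation. Any drift that is affine in the observation therefore has at least as large a mean square error. The posterior drift of a Gaussian prior is one such competitor, and its integrated error is a relative entropy. The same viewpoint gives an exact error formula, which is useful even when $\KL(p\|\gamma)=\infty$. For example, for a uniformly random sign vector observed through $d_y$ normalised block sums with unit noise, the mean KL error is at most $d_y^2/d_x$.

Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:regression} develops the regression identities. The guarantees and their optimality are stated in Section~\ref{sec:theory} and compared with the literature in Section~\ref{sec:related}. Section~\ref{sec:examples} gives examples. All proofs are in the appendices.

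\section{Technical Background}\label{sec:background}

Let $X\sim p$ take values in $\R^{d_x}$, with $\E|X|^2<\infty$. We do not assume that $p$ has a density. For a continuous schedule $\beta>0$, the variance preserving forward process has marginals $p_t$ given by
\[
\rvx_t\mid X\sim\cN(\sqrt{\alpha_t}X,v_tI),\qquad \alpha_t=\exp\Big(-\int_0^t\beta\Big),\qquad v_t=1-\alpha_t .
\]
Write $m$ and $C$ for the mean and covariance of $X$ given $\rvx_t$. Tweedie's formulas recover both from the score:
\[
\nabla\log p_t(\rvx_t)=\frac{\sqrt{\alpha_t}\,m-\rvx_t}{v_t},\qquad C=\frac{v_t}{\sqrt{\alpha_t}}\nabla_{\rvx_t}m .
\]
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\mu(f)=\int f\,\md\mu$, and $\TV{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$. Gaussian priors are nondegenerate.

\subsection{Conditional sampling with TMPD}

The observation is $Y=HX+\sigma\zeta$, where $H\in\R^{d_y\times d_x}$, $\sigma>0$, and $\zeta\sim\cN(0,I)$ is independent of $X$ and of the forward noise. For any prior $\mu$ and any $y$, set
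\[
\ell_y(x)=e^{-|y-Hx|^2/(2\sigma^2)},\qquad Z_\mu(y)=\mu(\ell_y)\in(0,1],\qquad \mu^y=\frac{\ell_y\,\mu}{Z_\mu(y)} .
\]
Thus $\mu^y$ is the posterior. We write $\mu_{\rm obs}$ for the law of the observation under $\mu$. Define
\begin{equation}\label{eq:mhat}
S=HCH^\top+\sigma^2I,\qquad K=CH^\top S^{-1},\qquad \hat m^y=m+K(y-Hm).
\end{equation}
TMPD adds the guidance term $(\sqrt{\alpha_t}/v_t)K(y-Hm)$ to the prior score. The resulting SDE is
\begin{equation}\label{eq:tmpd}
\md\rvz_t=\beta\Big(\frac12\rvz_t+\frac{\sqrt\alpha\,\hat m^y-\rvz_t}{v}\Big)\md t+\sqrt\beta\,\md\rvw_t,\qquad 0\le t<T,
\end{equation}
with all coefficients evaluated at forward time $T-t$ and state $\rvz_t$.

The drift is smooth in the state, so there is a unique solution up to a possible explosion time. We let $q^y$ be the law of $\lim_{t\uparrow T}\rvz_t$. Paths that explode or have no limit are sent to an extra point $\partial$, and our bounds count this event as an error.

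\subsection{Initialisation}\label{sec:init}

As in the proof of \eqref{eq:old}, we use exact scores, continuous time, and the initial law $\rvz_0\sim p_T(\cdot|y)$. Starting from another law $\pi$ adds at most $\TV{p_T(\cdot|y)-\pi}$ to our total variation bounds, by data processing. It adds $\KL(p_T(\cdot|y)\|\pi)$ to our KL bounds, by Lemma~\ref{lem:girsanov}. For the usual choice $\pi=\cN(0,I)$ and $\alpha_T\le1/2$, convexity of KL gives
\[
\KL(p_T(\cdot|y)\|\pi)\le\tfrac12\big(\alpha_T\,p^y(|x|^2)+d_x\alpha_T^2\big).
\]
Our bounds are uniform in $T$, so this term can be made arbitrarily small by letting $\alpha_T\to0$.

\section{Moment Projection as Linear Regression}\label{sec:regression}

This section rewrites \eqref{eq:tmpd} so that its drift is an estimator of $X$. We then identify that estimator as an orthogonal projection and compute its error.

\subsection{Signal-to-noise time}

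Put $s=\alpha_t/v_t$ and $\theta=(\sqrt{\alpha_t}/v_t)\rvx_t$. As the sampler runs, $s$ increases from $s_0=\alpha_T/v_T>0$ to $\infty$. For a prior $\mu$, the denoising law becomes
\[
\mu_{s,\theta}(\md x)\propto e^{\theta\cdot x-s|x|^2/2}\mu(\md x).
\]
From now on $m,C,S,K,\hat m^y$ are functions of $(s,\theta)$, and $\partial_j=\partial/\partial\theta_j$. We write $m^y$ for the mean of $p^y_{s,\theta}$. A subscript $s$ means evaluation at $(s,\theta_s)$. The following change of variables is the standard link between diffusion models and stochastic localisation \citep{eldan2013,montanari2023}.

\begin{prop}[Change of variables]\label{prop:time}
In these variables, \eqref{eq:tmpd} becomes $\md\theta_s=\hat m_s^y\,\md s+\md W_s$ on $[s_0,\infty)$, where $W$ is a Brownian motion. The output is $\lim_{s\to\infty}\theta_s/s$.
\end{prop}

See Appendix~\ref{app:time}. The variance exploding sampler gives the same equation with $s=1/v_t$ and $\theta=\rvx_t/v_t$, so the theorems below cover it as well.

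Let $Q^y$ be the path law in Proposition~\ref{prop:time}. Let $P^y$ be the law of $(sX+B_s)_{s\ge s_0}$, where $X\sim p^y$ and $B$ is an independent Brownian motion. This is the exact sampler. It has the same initial law as $Q^y$, drift $m^y$, and output law $p^y$.

Unless stated otherwise, $\E$ refers to the joint law of
\[
X\sim p,\qquad Y=HX+\sigma\zeta,\qquad \theta_s=sX+B_s .
\]
Data processing and Girsanov's theorem (Lemma~\ref{lem:girsanov}) give
\begin{equation}\label{eq:E}
\E\,\KL(p^Y\|q^Y)\le\cE:=\E\,\KL(P^Y\|Q^Y)=\frac12\int_{s_0}^\infty\E|m_s^Y-\hat m_s^Y|^2\,\md s .
\end{equation}

\subsection{Optimal affine guidance}

Formula \eqref{eq:mhat} is usually derived by replacing $p_{s,\theta}$ with a Gaussian. It is also the classical linear least squares estimator of $X$ from $Y$ under $p_{s,\theta}$, and this property requires no approximation.

\begin{prop}[Orthogonal decomposition]\label{prop:pyth}
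Let $b^y(s,\theta)$ be affine in $y$. Then
\begin{equation}\label{eq:pyth}
\E\big[|m_s^Y-b_s^Y|^2\,\big|\,\theta_s\big]=\E\big[|m_s^Y-\hat m_s^Y|^2\,\big|\,\theta_s\big]+\E\big[|\hat m_s^Y-b_s^Y|^2\,\big|\,\theta_s\big].
\end{equation}
If $b^y$ is $C^1$ in $(s,\theta)$, the path law $Q_b^y$ with drift $b^y$ and the same initial law satisfies
\[
\E\,\KL(P^Y\|Q_b^Y)=\cE+\frac12\int_{s_0}^\infty\E|\hat m_s^Y-b_s^Y|^2\,\md s .
\]
\end{prop}

The proof is in Appendix~\ref{app:pyth}. The drifts of $\Pi$GDM, of diagonal TMPD, and of DPS with step sizes independent of $y$ are all affine in $y$. For every prior, TMPD therefore has the smallest mean path-space error among these methods. The proposition also applies to TMPD with a learned score, provided its drift is $C^1$. In that case the learning error adds to $\cE$ with no cross term.

\subsection{An exact error formula}

TMPD ignores the dependence of $S$ on the state when it differentiates the approximate likelihood. The next identity expresses $\cE$ through this dependence. Let
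\[
\cD=\E\,\KL\big(\mathrm{Law}(Y|\theta_{s_0})\,\big\|\,\cN(Hm_{s_0},S_{s_0})\big)\ge0 .
\]

\begin{prop}[Path-space error]\label{prop:exact}
For every prior with finite second moment, $\cE$ and $\cD$ are finite and
\begin{equation}\label{eq:exact}
\cE+\cD=\frac14\int_{s_0}^\infty\E\sum_{j=1}^{d_x}\big\|S_s^{-1/2}(\partial_jS_s)S_s^{-1/2}\big\|_F^2\,\md s .
\end{equation}
\end{prop}

The proof is in Appendix~\ref{app:exact}. The right side involves only $H$, $\sigma$ and the unconditional model. Since $\partial_jS=H(\partial_jC)H^\top$, it depends on the third cumulants of the denoising law only through components with two indices in the measured directions.

\section{Theoretical Guarantees}\label{sec:theory}

Our main theorem measures the distance from Gaussianity by relative entropy alone. For a fixed observation, its constants depend on the explicit quantity
\[
\log\frac1{Z_\gamma(y)}=\frac12\log\det\Big(I+\frac{H\Sigma_0H^\top}{\sigma^2}\Big)+\frac12\big|(H\Sigma_0H^\top+\sigma^2I)^{-1/2}(y-H\mu_0)\big|^2 .
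\]

\begin{thm}[Arbitrary data distribution]\label{thm:main}
Let $\gamma=\cN(\mu_0,\Sigma_0)$ and $\delta=\KL(p\|\gamma)<\infty$. The following hold for all $d_x,d_y,H,\sigma$ and $T$.
\begin{itemize}
\item[(a)] On average over the observation,
\[
\E\,\KL(p^Y\|q^Y)\le\cE\le\E\,\KL(p^Y\|\gamma^Y)=\delta-\KL(p_{\rm obs}\|\gamma_{\rm obs}).
\]
\item[(b)] For every $y$,
\[
\KL(p^y\|q^y)\le\frac{8\delta}{Z_p(y)},\qquad \TV{p^y-q^y}\le3\sqrt{\frac{\delta}{Z_\gamma(y)}} .
\]
\item[(c)] There is an absolute constant $c_0$ such that, if $1/M\le\md p/\md\gamma\le M$, then for every $y$,
\[
\TV{p^y-q^y}\le c_0\Big(1+\log\frac1{Z_\gamma(y)}\Big)\log M .
\]
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:main}. Part (a) gives \eqref{eq:headline}. It also says that, in mean KL error, TMPD is at least as accurate as the exact posterior of any Gaussian surrogate for the prior. Part (c) shows that, for bounded perturbations, the constant grows at most quadratically in $y$ and logarithmically in $1/\sigma$.

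\begin{cor}[Bounded or Lipschitz perturbations]\label{cor:ML}
Assume \eqref{eq:hyp}, where either the condition involving $M$ or the one involving $L$ may be dropped by setting that parameter to $\infty$. Put $\varepsilon=\min\{\log M,\|\Sigma_0\|^{1/2}L\}$. Then
\[
\E\TV{p^Y-q^Y}\le\frac{\varepsilon}{2},\qquad \TV{p^y-q^y}\le\frac{3\varepsilon}{\sqrt{2Z_\gamma(y)}}\quad\text{for every }y .
\]
\end{cor}

See Appendix~\ref{app:cor}. Since $\log M\le M^{5/2}-1$, the corollary implies \eqref{eq:old}. The next theorem shows that the bounds are sharp for the output law itself, already in two dimensions.

\begin{thm}[Optimality]\label{thm:sharp}
Let $d_x=2$, $d_y=1$, $H=(1,0)$, $\gamma=\cN(0,I)$ and $\beta\equiv1$.
\begin{itemize}
\item[(a)] Fix $M>1$, and take suprema over $\sigma$, $T$ and all priors satisfying \eqref{eq:hyp} for some $L<\infty$. Then
\[
\sup\E\,\KL(p^Y\|q^Y)=\sup\KL(p\|\gamma)=\frac{M-1}{M+1}\log M,
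\]
and
\[
\frac{M-1}{M+1}\le\sup\E\TV{p^Y-q^Y}\le\frac12\log M .
\]
\item[(b)] There are fixed $\sigma,T,y$ and priors $p_\epsilon$ satisfying \eqref{eq:hyp} with $M-1=O(\epsilon)$ and $L=O(\epsilon)$ such that
\[
\limsup_{\epsilon\to0}\epsilon^{-1}\TV{p_\epsilon^y-q_\epsilon^y}\ge1/4 .
\]
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:sharp}. As $M$ varies, $\frac{M-1}{M+1}\log M$ takes every positive value. Hence the worst mean KL error over $\{p:\KL(p\|\gamma)\le\delta\}$ equals $\delta$ for every $\delta>0$. The two total variation bounds in (a) have ratio tending to $1$ as $M\to1$. Part (b) shows that the powers of $\delta$, $\log M$ and $L$ in our fixed-observation bounds cannot be increased.

In high dimension, $\KL(p\|\gamma)$ is often of order $d_x$ or infinite. Proposition~\ref{prop:exact} still gives a small error when each measurement is spread over many coordinates.

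\begin{thm}[Data distributions far from Gaussian]\label{thm:far}
The following hold for all $\sigma$ and $T$.
\begin{itemize}
\item[(a)] Suppose that the coordinates of $X$ are independent, with $\E(X_j-\E X_j)^4\le\mu_4$. For any $H$ with columns $h_1,\dots,h_{d_x}$,
\[
\E\,\KL(p^Y\|q^Y)\le\cE+\cD\le\frac{\mu_4}{\sigma^4}\sum_{j=1}^{d_x}|h_j|^4 .
\]
\item[(b)] Suppose that $C(s,\theta)\preceq\lambda I$ for all $s>0$ and all $\theta$. If $H$ has independent $\cN(0,1/d_x)$ entries, then
\[
\E_H\E\,\KL(p^Y\|q^Y)\le\E_H[\cE+\cD]\le\frac{17\lambda^2}{\sigma^4}\,\frac{d_y^2}{d_x} .
\]
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:far}. The hypothesis in (b) says that the denoiser is $\lambda$-Lipschitz in $\theta$. It allows dependent coordinates and singular priors.

\section{Related Work}\label{sec:related}

The closest result is \eqref{eq:old}. \citet{boys2024} compare TMPD with the posterior diffusion of the Gaussian prior by Girsanov's theorem, following \citet{chen2023}, and estimate the conditional moments and their derivatives pointwise. We keep their Gaussian comparison process. Proposition~\ref{prop:pyth} replaces the pointwise estimates, and this is what removes \eqref{eq:hyp} and the dependence on $T$.

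Several papers analyse other guidance rules. \citet{liang2024} bound the bias of zero-shot samplers by the accumulated score mismatch. For noiseless observations, \citet{aghapour2026} bound the mean path-space KL error of a projection sampler by a conditional mutual information between the observed and unobserved components. Their bound is also dimension free, but it need not vanish for Gaussian priors. \citet{porteous2026} represent the bias of DPS by a Feynman--Kac formula. \citet{meng2026} gives information identities for the exact guidance term, including the relation to mutual information that starts our proof of Proposition~\ref{prop:exact}. \citet{peng2024} choose the guidance covariance by maximum likelihood for the denoising law, a different criterion from the sampling error in Proposition~\ref{prop:pyth}.

Other algorithms have posterior sampling guarantees under suitable assumptions \citep{bruna2024,xun2025,jiao2026}. Under cryptographic assumptions, no efficient method succeeds for all priors \citep{gupta2024}.

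Our tools have the following sources. \citet{guo2005} express non-Gaussianity as an integrated gap in mean square error, and \citet{verdu2010} extends this to mismatched estimation (Lemma~\ref{lem:mismatch}). The covariance dynamics come from \citet{eldan2013} and were applied to diffusion models by \citet{benton2024}. \citet{emz2020} use fluctuations of the covariance process to prove central limit theorems. The dependence on the evidence in Theorem~\ref{thm:main}(b) resembles that in the stability bounds of \citet{sprungk2020} for exact posteriors. Theorem~\ref{thm:far} is related to the near Gaussianity and near linearity of random projections \citep{diaconis1984,hall1993,reeves2017}. Its proof uses the second-order Stein formula \citep{bellec2021} and approximate conservation of variance, as in \citet{cheneldan2022}.

\section{Examples}\label{sec:examples}

\subsection{Gaussian mixture}

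Let $p=\frac12\cN(a,I)+\frac12\cN(-a,I)$ with $a\ne0$. Its density relative to $\gamma=\cN(0,I)$ is $f(x)=e^{-|a|^2/2}\cosh(a\cdot x)$. No quadratic polynomial stays within a bounded distance of $\log f$, so \eqref{eq:hyp} fails for every Gaussian. By Jensen's inequality, $\KL(p\|\gamma)\le\log\gamma(f^2)=\log\cosh(|a|^2)$. Theorem~\ref{thm:main} thus gives $\E\,\KL(p^Y\|q^Y)\le|a|^4/2$ for every observation model.

\subsection{Super-resolution of a binary signal}

Let $X$ be uniform on $\{-1,1\}^{d_x}$, with $d_x=bd_y$. Split the coordinates into $d_y$ blocks of size $b$, and let each row of $H$ equal $b^{-1/2}$ on its block and zero elsewhere. Theorem~\ref{thm:far}(a) gives
\[
\E\,\KL(p^Y\|q^Y)\le\frac{d_y^2}{\sigma^4d_x}.
\]
For fixed $\sigma$, this tends to zero when $d_y=o(\sqrt{d_x})$. The observation remains informative in this limit. Letting $s_0\to0$ in \eqref{eq:info}, and using the same bound for $\cD$, shows that ignoring the observation costs
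\[
\E\,\KL(p^Y\|p)=I(X;Y)\ge\frac{d_y}2\log(1+\sigma^{-2})-\frac{d_y^2}{\sigma^4d_x}.
\]

\subsection{Dependent priors}

The hypothesis of Theorem~\ref{thm:far}(b) holds for every $\lambda^{-1}$-strongly log-concave prior, by the Brascamp--Lieb inequality. It also holds for Ising priors $p(x)\propto\exp(\frac12x^\top Jx+h\cdot x)$ on $\{-1,1\}^{d_x}$ with $0\preceq J\prec I$. Indeed, \citet{ekz2022} prove that, for every field $h$ and every function $\phi$,
\[
(1-\|J\|)\Var\phi(X)\le\sum_i\E\Var\big(\phi(X)\mid(X_j)_{j\ne i}\big).
\]
Passing from $p$ to $p_{s,\theta}$ only changes $h$, so linear $\phi$ give $\lambda=(1-\|J\|)^{-1}$.

\section{Discussion, limitations and future work}

The divergence of the prior from the Gaussian family bounds the mean error of TMPD, and no better bound in terms of that divergence alone is possible. The worst cases we construct have fine structure in a precisely measured direction, coupled to an unmeasured one. With delocalised measurements the error can be far smaller.

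Like \eqref{eq:old}, our theorems concern the continuous-time sampler with the full covariance and exact scores. Proposition~\ref{prop:pyth} identifies the additional cost of a learned or diagonal covariance, but we do not estimate that cost or the discretisation error. We also do not claim that the dependence on $Z_\gamma(y)$, or the rate $d_y^2/d_x$, is optimal. It would be useful to know for which priors the output stays accurate beyond $d_y\asymp\sqrt{d_x}$.

\appendix

\section{Proofs for Section~\ref{sec:regression}}

\subsection{Proof of Proposition~\ref{prop:time}}\label{app:time}

Let $a=\sqrt\alpha/v$, with all coefficients evaluated at $T-t$. Differentiating in $t$ gives
\[
\dot\alpha=\beta\alpha,\qquad \dot s=\beta a^2,\qquad \dot a=\beta a\big(\tfrac12+\alpha/v\big).
\]
Hence, by \eqref{eq:tmpd},
\[
\md(a\rvz_t)=\beta a\Big(1+\frac\alpha v-\frac1v\Big)\rvz_t\,\md t+\beta a^2\hat m^y\,\md t+a\sqrt\beta\,\md\rvw_t .
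\]
The first term vanishes because $v=1-\alpha$. The second is $\hat m^y\,\md s$, and the third is a Brownian increment in the time $s$. Finally, $\theta_s/s=\rvz_t/\sqrt\alpha$, and $\alpha\to1$ as $t\uparrow T$. \qed

\subsection{Standard tools}

Let $\cF_s$ be the filtration of $\theta_s=sX+B_s$, where $X\sim\mu$ has finite second moment. The law of $X$ given $\cF_s$ is $\mu_{s,\theta_s}$. Its mean $m[\mu](s,\theta)$ is smooth for $s>0$. The innovation theorem and the filtering equation \citep[Chapters~7 and~8]{liptser2001} give an $\cF_s$-Brownian motion $W$ such that
\begin{equation}\label{eq:filter}
\md\theta_s=m[\mu]_s\,\md s+\md W_s,\qquad \md\,\E[\phi(X)|\cF_s]=\Cov(\phi(X),X|\cF_s)\cdot\md W_s
\end{equation}
for polynomials $\phi$ and $s>0$. Taking $\mu=p^y$ shows that $P^y$ has drift $m^y$.

Now take $\mu=p$ and $\Lambda(s,\theta)=\log\int e^{\theta\cdot x-s|x|^2/2}p(\md x)$. Then $m=\nabla\Lambda$, $C=\nabla^2\Lambda$ and $\partial_s\Lambda=-\frac12(\Delta\Lambda+|\nabla\Lambda|^2)$. Differentiating this equation in $\theta$ and applying It\^o's formula gives
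\begin{equation}\label{eq:dC}
\md m_s=C_s\,\md W_s,\qquad \md C_s=\sum_j\partial_jC_s\,\md W_s^j-C_s^2\,\md s .
\end{equation}
Moreover, $\E\tr C_s\le\E|X-\theta_s/s|^2=d_x/s$. Thus $m_s\to X$ in $L^2$, and It\^o's isometry gives
\begin{equation}\label{eq:C2}
C_s=\E\Big[\int_s^\infty C_r^2\,\md r\,\Big|\,\cF_s\Big].
\end{equation}

\begin{lem}[Girsanov formula]\label{lem:girsanov}
Let $b,b'$ be $C^1$ on $[s_0,\infty)\times\R^{d_x}$. Let $P,P'$ be the laws of the maximal solutions with these drifts, unit diffusion, and initial laws $\pi,\pi'$. If there is no explosion under $P$, then
\[
\KL(P\|P')=\KL(\pi\|\pi')+\frac12\E_P\int_{s_0}^\infty|b_s-b'_s|^2\,\md s .
\]
\end{lem}

\begin{proof}
Stop at $\tau_R=R\wedge\inf\{s\ge s_0:|\theta_s|\ge R\}$, where $R>s_0$. Before $\tau_R$ both drifts are bounded and Lipschitz. Girsanov's theorem and the chain rule give the formula for the stopped paths, with the integral ending at $\tau_R$. As $R\to\infty$, the $\sigma$-fields of the stopped paths increase and generate that of the whole path up to its lifetime. Relative entropy converges along increasing $\sigma$-fields, and the right side converges monotonically.
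\end{proof}

The next lemma is a conditional form of the identity of \citet{verdu2010}.

\begin{lem}[Mismatched estimation]\label{lem:mismatch}
Let $\mu,\nu$ have finite second moments, and let $\theta_s=sX+B_s$ with $X\sim\mu$. For $s>0$,
\[
\frac12\E\Big[\int_s^\infty|m[\mu]_r-m[\nu]_r|^2\,\md r\,\Big|\,\theta_s=\theta\Big]=\KL(\mu_{s,\theta}\|\nu_{s,\theta}).
\]
The average of this quantity over $\theta_s$ is at most $\KL(\mu\|\nu)$.
\end{lem}

\begin{proof}
Given $\theta_s=\theta$, the future path is $\theta+(r-s)X+B_r-B_s$, where $X\sim\mu_{s,\theta}$ is independent of the Brownian increments. The same description holds under $\nu$. The path is generated from $X$ by a common kernel, and it determines $X=\lim\theta_r/r$. Data processing in both directions shows that the KL divergence between the two path laws is $\KL(\mu_{s,\theta}\|\nu_{s,\theta})$. Lemma~\ref{lem:girsanov} gives the identity. The last claim follows from the chain rule, since the two joint laws of $(X,\theta_s)$ have divergence $\KL(\mu\|\nu)$.
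\end{proof}

\subsection{Proof of Proposition~\ref{prop:pyth}}\label{app:pyth}

Condition on $\theta_s$ throughout. All moments are then finite. The vector $Y-Hm$ is centred and has covariance $S$, and its cross-covariance with $X$ is $CH^\top$. Therefore
\[
\E[X-\hat m^Y\mid\theta_s]=0,\qquad \E[(X-\hat m^Y)(Y-Hm)^\top\mid\theta_s]=CH^\top-KS=0 .
\]
Since $m^Y=\E[X\mid\theta_s,Y]$, both identities remain true with $m^Y$ in place of $X$. Thus $m^Y-\hat m^Y$ is orthogonal to every affine function of $Y$, and in particular to $\hat m^Y-b^Y$. This proves \eqref{eq:pyth}. Integrating in $s$ and using Lemma~\ref{lem:girsanov} proves the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

Let $J_s=\frac12\log\det(S_s/\sigma^2)$. Apply Lemma~\ref{lem:mismatch} with $\mu=p^y$ and $\nu=p$, and average over $Y$. This gives
\begin{equation}\label{eq:info}
\frac12\int_{s_0}^\infty\E|m_s^Y-m_s|^2\,\md s=I(X;Y\mid\theta_{s_0})=\E J_{s_0}-\cD .
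\end{equation}
For the last equality, write the mutual information as the difference of differential entropies $h(Y|\theta_{s_0})-h(\sigma\zeta)$. The entropy of a law equals that of the Gaussian with the same mean and covariance, minus its KL divergence from that Gaussian. All terms are finite because
\begin{equation}\label{eq:Jbound}
0\le J_s\le\frac{\|H\|^2}{2\sigma^2}\tr C_s\le\frac{\|H\|^2}{2\sigma^2}\E[|X|^2|\cF_s].
\end{equation}

Next apply \eqref{eq:pyth} with $b^y=m$. We have $\E[|\hat m^Y-m|^2|\theta_s]=\tr(KSK^\top)=\tr(S^{-1}HC^2H^\top)$, so
\begin{equation}\label{eq:ED}
\cE+\cD=\E J_{s_0}-\frac12\int_{s_0}^\infty\E\tr(S_s^{-1}HC_s^2H^\top)\,\md s .
\end{equation}
By \eqref{eq:dC} and It\^o's formula for the log-determinant,
\[
\md J_s=\frac12\sum_j\tr(S_s^{-1}\partial_jS_s)\,\md W_s^j-\frac12\tr(S_s^{-1}HC_s^2H^\top)\,\md s-\frac14\sum_j\|S_s^{-1/2}(\partial_jS_s)S_s^{-1/2}\|_F^2\,\md s .
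\]
Localise the stochastic integral and take expectations. By \eqref{eq:Jbound}, the values of $J$ at bounded stopping times are uniformly integrable. Both drift terms have a fixed sign, so monotone convergence removes the localisation. Since $\E J_s\le\|H\|^2d_x/(2\sigma^2s)\to0$, the right side of \eqref{eq:ED} equals the right side of \eqref{eq:exact}. \qed

\section{Proofs for Section~\ref{sec:theory}}

A superscript $G$ marks a quantity computed from the prior $\gamma$. The exact posterior drift for $\gamma$ is
\[
g^y(s,\theta):=m[\gamma^y](s,\theta)=m^G+K^G(y-Hm^G),
\]
which is affine in $y$. Define
\[
\rho(s,\theta)=\E\big[|\hat m_s^Y-g_s^Y|^2\,\big|\,\theta_s=\theta\big],\qquad \cR=\frac12\int_{s_0}^\infty\E\rho_s\,\md s .
\]

We will use the following comparison twice. If $1/M\le\md p/\md\gamma\le M$, then $M^{-2}\le\md p_{s,\theta}/\md\gamma_{s,\theta}\le M^2$. A variance is the minimum of the mean square distance to a constant. This fact and the Cauchy--Schwarz inequality give
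\begin{equation}\label{eq:compare}
M^{-2}C^G\preceq C\preceq M^2C^G,\qquad |u\cdot(m-m^G)|\le M\sqrt{u^\top C^Gu}\quad\text{for all }u .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Part (a).} Proposition~\ref{prop:pyth} with $b=g$, followed by Lemma~\ref{lem:mismatch} with $\mu=p^y$ and $\nu=\gamma^y$, gives
\begin{equation}\label{eq:budget}
\cE+\cR=\frac12\int_{s_0}^\infty\E|m_s^Y-g_s^Y|^2\,\md s\le\E\,\KL(p^Y\|\gamma^Y).
\end{equation}
The joint laws of $(X,Y)$ under $p$ and $\gamma$ have divergence $\delta$. By the chain rule, the right side equals $\delta-\KL(p_{\rm obs}\|\gamma_{\rm obs})$. Together with \eqref{eq:E}, this proves (a). It also shows that $\cR\le\delta$.

\paragraph{Passing to a fixed observation.} Fix $y$, write $\ell=\ell_y$, and let $\E^y$ denote expectation under $P^y$. Data processing, Lemmas~\ref{lem:girsanov} and~\ref{lem:mismatch}, and the triangle inequality in $L^2$ give
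\begin{equation}\label{eq:triangle}
\sqrt{\KL(p^y\|q^y)}\le\sqrt{\KL(p^y\|\gamma^y)}+\sqrt{\cR^y},\qquad \cR^y:=\frac12\E^y\int_{s_0}^\infty|\hat m_s^y-g_s^y|^2\,\md s .
\end{equation}
Let $\xi=S^{-1/2}(y-Hm)$. Both drifts are affine in $y$, so $\hat m^y-g^y=a+D\xi$ for a vector $a$ and a matrix $D$ that depend only on $(s,\theta)$. When $y$ is replaced by $Y$, the vector $\xi$ is centred with identity covariance given $\theta_s$. Hence $\rho=|a|^2+\|D\|_F^2$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:affine}
|\hat m^y-g^y|^2\le(1+|\xi|^2)\rho .
\end{equation}
Finally, put $w(s,\theta)=p_{s,\theta}(\ell)\in(0,1]$. Relative to the unconditional path law, $P^y$ has density $\ell(X)/Z_p$. Its restriction to $\cF_s$ has density $w_s/Z_p$.

\paragraph{Part (b).} We first show that
\begin{equation}\label{eq:three}
w\,(1+|\xi|^2)\le3 .
\end{equation}
This is clear if $\xi=0$. Otherwise set $u=S^{-1/2}\xi/|\xi|$, so that $u^\top Su=1$. For every $x$,
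\[
|\xi|=u\cdot(y-Hx)+u\cdot H(x-m).
\]
Take norms in $L^2(\ell\,p_{s,\theta})$, and use $\ell\le1$ and $\ell(x)|y-Hx|^2\le\sigma^2$. This gives
\[
\sqrt w\,|\xi|\le\sigma|u|+\sqrt{u^\top HCH^\top u}\le\sqrt{2u^\top Su}=\sqrt2,
\]
which proves \eqref{eq:three}. Combining \eqref{eq:affine}, \eqref{eq:three} and the change of measure yields
\[
\cR^y\le3\cR/Z_p\le3\delta/Z_p .
\]

Let $f=\md p/\md\gamma$. Since $Z_p\log(Z_p/Z_\gamma)\ge Z_p-Z_\gamma$ and $f\log f-f+1\ge0$,
\[
Z_p\KL(p^y\|\gamma^y)=\gamma(\ell f\log f)-Z_p\log\frac{Z_p}{Z_\gamma}\le\gamma\big(\ell\,(f\log f-f+1)\big)\le\delta .
\]
Now \eqref{eq:triangle} gives $\KL(p^y\|q^y)\le(1+\sqrt3)^2\delta/Z_p\le8\delta/Z_p$.

Pinsker's inequality then gives $\sqrt{Z_p}\,\TV{p^y-q^y}\le2\sqrt\delta$. Moreover, the squared Hellinger distance is bounded by KL, so
\[
|\sqrt{Z_p}-\sqrt{Z_\gamma}|\le\|\sqrt\ell(\sqrt f-1)\|_{L^2(\gamma)}\le\sqrt\delta .
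\]
Since total variation is at most $1$, we conclude that $\sqrt{Z_\gamma}\,\TV{p^y-q^y}\le3\sqrt\delta$.

\paragraph{Part (c).} We may assume $M\le2$, since otherwise the claim holds with $c_0=1/\log2$. Put $\eta=\frac12(\log M)^2$ and $\Phi=\log f$. For any probability measure $\nu$, let $\nu_t\propto e^{t\Phi}\nu$. Then
\begin{equation}\label{eq:hoeffding}
\KL(\nu_1\|\nu)=\int_0^1t\Var_{\nu_t}(\Phi)\,\md t\le\eta .
\end{equation}
In particular, both $\KL(p^{y'}\|\gamma^{y'})$ and $\KL(p^{y'}_{s,\theta}\|\gamma^{y'}_{s,\theta})$ are at most $\eta$ for all $y',s,\theta$. Set
\[
A_s=\frac12\int_{s_0}^s\rho_r\,\md r,\qquad \Xi=\sup_{s\ge s_0}(1+|\xi_s|^2),\qquad k=\lceil2+\log(1/Z_p)\rceil .
\]
By \eqref{eq:affine}, $\cR^y\le\E^y[\Xi A_\infty]$. We bound the two factors in $L^2(P^y)$.

By \eqref{eq:pyth} and Lemma~\ref{lem:mismatch}, under the unconditional law,
\[
\E[A_\infty-A_s|\cF_s]\le\E\big[\KL(p^Y_{s,\theta_s}\|\gamma^Y_{s,\theta_s})\,\big|\,\cF_s\big]\le\eta .
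\]
We apply Khasminskii's argument. The identity $(A_\infty-A_s)^j=j\int_s^\infty(A_\infty-A_r)^{j-1}\md A_r$ and induction give $\E[(A_\infty-A_s)^j|\cF_s]\le j!\,\eta^j$ for every integer $j\ge1$. The density of $P^y$ is at most $1/Z_p$, so
\[
\|A_\infty\|_{L^2(P^y)}\le\|A_\infty\|_{L^k(P^y)}\le Z_p^{-1/k}k\eta\le ek\eta .
\]

For the other factor, \eqref{eq:compare} gives $S\succeq S^G/4$ and $|(S^G)^{-1/2}H(m-m^G)|\le2$. Hence $|\xi|\le2(|\xi^G|+2)$. A Gaussian integral gives
\[
w\le4w^G=4\det(S^G/\sigma^2)^{-1/2}e^{-|\xi^G|^2/2}\le4e^{-|\xi^G|^2/2}.
\]
It follows that $1+|\xi|^2\le33+16\log(4/w)$. For $t\ge0$, let $\tau$ be the first time $s\ge s_0$ at which $w_s\le e^{-t}Z_p$. Since $w_s$ is a bounded continuous martingale,
\[
P^y(\tau<\infty)=Z_p^{-1}\E[w_\tau\mathbf 1_{\{\tau<\infty\}}]\le e^{-t}.
\]
Thus $\sup_s\log(Z_p/w_s)$ is stochastically dominated under $P^y$ by a standard exponential variable. This gives $\|\Xi\|_{L^2(P^y)}\le ck$ for an absolute constant $c$.

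We conclude that $\cR^y\le cek^2\eta$. Substituting in \eqref{eq:triangle}, and using Pinsker's inequality and $Z_p\ge Z_\gamma/2$, proves (c). \qed

\subsection{Proof of Corollary~\ref{cor:ML}}\label{app:cor}

By \eqref{eq:hoeffding}, $\delta\le\frac12(\log M)^2$. The Gaussian logarithmic Sobolev inequality gives
\[
\delta\le\tfrac12\,p\big(|\Sigma_0^{1/2}\nabla\Phi|^2\big)\le\tfrac12\|\Sigma_0\|L^2 .
\]
Hence $\delta\le\varepsilon^2/2$. The first claim follows from Theorem~\ref{thm:main}(a) with the inequalities of Pinsker and Jensen. The second follows from Theorem~\ref{thm:main}(b). \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\paragraph{Upper bounds.} Bound the convex function $t\log t$ by its chord on $[1/M,M]$, and use $\gamma(e^\Phi)=1$. This gives $\KL(p\|\gamma)\le\frac{M-1}{M+1}\log M$. The upper bounds in (a) now follow from Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:ML}.

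\paragraph{Construction.} Let $\psi:\R\to[1/M,M]$ be smooth and $1$-periodic, with $\int_0^1\psi=1$, and put $\kappa=\sup|\psi'|$. Then $|\psi-1|\le\kappa$, and the periodic primitive $\Psi(t)=\int_0^t(\psi-1)$ satisfies $|\Psi|\le\kappa$. Let $F$ be the standard normal distribution function. For $N\ge1$, define
\[
f(x_1,x_2)=\psi\big(Nx_1+F(x_2)\big),\qquad p=f\gamma,\qquad \sigma=N^{-2}.
\]
Under both $\gamma$ and $\gamma^y$, the variable $F(x_2)$ is uniform on $[0,1]$ and independent of $x_1$. So $p$ is a probability measure, $p_{\rm obs}=\gamma_{\rm obs}$, and for every $y$,
\begin{equation}\label{eq:psi}
p^y=f\gamma^y,\qquad \KL(p^y\|\gamma^y)=\int_0^1\psi\log\psi\le\kappa^2,\qquad \TV{p^y-\gamma^y}=\frac12\int_0^1|\psi-1| .
\end{equation}
Also $|\partial_{x_1}\log f|\le MN\kappa$ and $|\partial_{x_2}\log f|\le M\kappa$, so \eqref{eq:hyp} holds.

We will show that TMPD nearly samples $\gamma^y$ instead of $p^y$. More precisely, for any $s_1\ge s_0$,
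\begin{equation}\label{eq:blind}
\E\,\KL(\gamma^Y\|q^Y)\le\kappa^2\Big(s_0+\frac{c(M,s_1)}{N^2}+\frac{M^3}{s_1}\Big).
\end{equation}
In the proof of \eqref{eq:blind}, $c$ denotes constants that depend only on $M$ and $s_1$.

\paragraph{Early times.} Let $s\le s_1$. Under $\gamma_{s,\theta}$, the vector $\tilde x=x-m^G$ has law $\cN(0,I/(1+s))$. For a monomial $\phi$ in $\tilde x$ of degree at most two, integration by parts in $x_1$ gives
\[
\big|\gamma_{s,\theta}\big((f-1)\phi\big)\big|=\frac1N\Big|\gamma_{s,\theta}\Big(\Psi\big(Nx_1+F(x_2)\big)\big(\partial_{x_1}\phi-(1+s)\tilde x_1\phi\big)\Big)\Big|\le\frac{c\kappa}N .
\]
Since $\gamma_{s,\theta}(f)\ge1/M$, it follows that $|p_{s,\theta}(\phi)-\gamma_{s,\theta}(\phi)|\le c\kappa/N$. Using also $|m-m^G|\le M$ from \eqref{eq:compare}, we obtain
\[
|m-m^G|+\|C-C^G\|\le c\kappa/N\qquad\text{uniformly in }\theta .
\]
By \eqref{eq:compare}, both covariances lie between $M^{-2}(1+s_1)^{-1}I$ and $M^2I$. On this set, the map $C\mapsto K=CH^\top/(C_{11}+\sigma^2)$ is bounded and Lipschitz, uniformly in $\sigma$. Thus $|K-K^G|\le c\kappa/N$. The identity
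\[
\hat m^y-g^y=(I-K^GH)(m-m^G)+(K-K^G)(y-Hm)
\]
and the bound $S\le M^2+1$ now give $\rho(s,\theta)\le c\kappa^2/N^2$.

\paragraph{Late times.} The Gaussian $\gamma^y_{s,\theta}$ has covariance $\Sigma'=\mathrm{diag}\big((1+s+N^4)^{-1},(1+s)^{-1}\big)$. Gaussian integration by parts gives $m^y-g^y=\Sigma'\,p^y_{s,\theta}(\nabla\log f)$. By \eqref{eq:pyth},
\[
\E\rho_s\le\E|m_s^Y-g_s^Y|^2\le M^2\kappa^2\Big(\frac{N^2}{(s+N^4)^2}+\frac1{s^2}\Big).
\]
The integral of the right side over $[s_1,\infty)$ is at most $M^2\kappa^2(N^{-2}+s_1^{-1})$. Combining the two ranges of $s$ gives
\[
\cR\le\kappa^2\big(c/N^2+M^2/s_1\big).
\]

\paragraph{Comparison with the Gaussian sampler.} Let $G^y$ be the exact path law for $\gamma^y$. Since $\gamma^y\le Mp^y$, we have $G^y\le MP^y$. The initial laws of $G^y$ and $Q^y$ are the mixtures of $\cN(s_0x,s_0I)$ over $x\sim\gamma^y$ and $x\sim p^y$. By joint convexity, their KL divergence is at most $\frac{s_0}2W_2^2(\gamma^y,p^y)$.

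The covariance of $\gamma^y$ is at most $I$, so Talagrand's inequality gives $W_2^2(\gamma^y,p^y)\le2\KL(p^y\|\gamma^y)\le2\kappa^2$. Lemma~\ref{lem:girsanov} therefore yields
\[
\E\,\KL(\gamma^Y\|q^Y)\le\E\,\KL(G^Y\|Q^Y)\le s_0\kappa^2+M\cR,
\]
which proves \eqref{eq:blind}.

\paragraph{Part (a).} Fix $\psi$ and let $N,T\to\infty$, so that $s_0\to0$. Since $s_1$ is arbitrary, \eqref{eq:blind} and Pinsker's inequality give $\E\TV{\gamma^Y-q^Y}\to0$. By \eqref{eq:psi}, $\E\TV{p^Y-q^Y}\to\frac12\int_0^1|\psi-1|$.

For the KL error, set $f(\partial)=1$. The Donsker--Varadhan inequality and $\gamma^y(f)=1$ give
\[
\KL(p^y\|q^y)\ge p^y(\log f)-\log q^y(f)\ge\int_0^1\psi\log\psi-M\TV{\gamma^y-q^y}.
\]
Now let $\psi$ run through mollifications of the periodic function that equals $M$ on an interval of length $1/(M+1)$ and $1/M$ on the rest of the period. This function has mean $1$, and mollification preserves the mean and the bounds. In the limit,
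\[
\int_0^1\psi\log\psi\to\frac{M-1}{M+1}\log M,\qquad \frac12\int_0^1|\psi-1|\to\frac{M-1}{M+1}.
\]
This proves both lower bounds.

\paragraph{Part (b).} Take $\psi(t)=1+\epsilon\cos(2\pi t)$ with $0<\epsilon\le1/2$. Then \eqref{eq:blind} holds with $M=2$ and $\kappa=2\pi\epsilon$. Choose $s_1$, and then $N$ and $T$, large and independent of $\epsilon$, so that $\E\TV{\gamma^Y-q_\epsilon^Y}\le\epsilon/100$. By \eqref{eq:psi}, $\TV{p_\epsilon^y-\gamma^y}=\epsilon/\pi$. Hence
\[
\E\TV{p_\epsilon^Y-q_\epsilon^Y}\ge0.3\,\epsilon .
\]
With $N$ fixed, $p_\epsilon$ satisfies \eqref{eq:hyp} with $M=1/(1-\epsilon)$ and $L=O(\epsilon)$. The law of $Y$ is $\cN(0,1+\sigma^2)$ for every $\epsilon$. By Theorem~\ref{thm:main}(c), $\epsilon^{-1}\TV{p_\epsilon^y-q_\epsilon^y}$ is bounded by a fixed multiple of $1+y^2$. The reverse Fatou lemma, along any sequence $\epsilon\to0$, shows that its limit superior has mean at least $0.3$. It is therefore at least $1/4$ for some $y$. \qed

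\subsection{Proof of Theorem~\ref{thm:far}}\label{app:far}

Since $S\succeq\sigma^2I$, Proposition~\ref{prop:exact} gives
\begin{equation}\label{eq:V}
\cE+\cD\le\frac1{4\sigma^4}\int_{s_0}^\infty\E\sum_j\|H(\partial_jC_s)H^\top\|_F^2\,\md s .
\end{equation}

\paragraph{Part (a).} Here $C$ is diagonal, and $C_{jj}$ depends only on $s$ and $\theta_j$. So the $j$th summand in \eqref{eq:V} is $|h_j|^4(\partial_jC_{jj})^2$. It suffices to prove, for a scalar prior, that
\[
\int_{s_0}^\infty\E(\partial_\theta C_s)^2\,\md s\le4\mu_4 .
\]
We use the fourth-moment argument familiar from Skorokhod embedding. Let $n_s=m_s-\E X$ and $a_s=\int_{s_0}^sC_r^2\,\md r$. By \eqref{eq:dC}, $n_s^4-6n_s^2a_s+3a_s^2$ is a local martingale. For a bounded localising time $\tau$ with $a_\tau$ bounded, Jensen's inequality gives $\E n_{s_0}^4\le\E n_\tau^4\le\mu_4$. Therefore
\[
3\E a_\tau^2\le6\E[n_\tau^2a_\tau]\le6\sqrt{\mu_4\,\E a_\tau^2},
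\]
and monotone convergence gives $\E a_\infty^2\le4\mu_4$. By \eqref{eq:C2}, $C_s+a_s=\E[a_\infty|\cF_s]$. By \eqref{eq:dC}, this martingale has differential $\partial_\theta C_s\,\md W_s$. It\^o's isometry bounds the required integral by $\E a_\infty^2$.

\paragraph{Part (b): averaging over the operator.} Write $d=d_x$. For a fixed symmetric matrix $A$, a computation with Gaussian fourth moments gives
\[
\E_H\|HAH^\top\|_F^2=\frac{d_y(\tr A)^2+d_y(d_y+1)\|A\|_F^2}{d^2}.
\]
The process $C_s$ does not depend on $H$. We will prove
\begin{equation}\label{eq:two}
\int_{s_0}^\infty\E\sum_j\|\partial_jC_s\|_F^2\,\md s\le2\lambda^2d,\qquad \int_{s_0}^\infty\E|\nabla\tr C_s|^2\,\md s\le61\lambda^2d .
\end{equation}
With \eqref{eq:V}, these bounds give
\[
\E_H[\cE+\cD]\le\frac{\lambda^2d_y(2d_y+63)}{4\sigma^4d}\le\frac{17\lambda^2d_y^2}{\sigma^4d},
\]
as required. We note for later use that, by \eqref{eq:C2},
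\begin{equation}\label{eq:trC2}
\int_{s_0}^\infty\E\tr C_s^2\,\md s=\E\tr C_{s_0}\le\lambda d .
\end{equation}

\paragraph{Bounding the first integral.} By \eqref{eq:dC}, the bounded process $\tr C_s^2$ has drift $\sum_j\|\partial_jC_s\|_F^2-2\tr C_s^3$. Also $\E\tr C_s^2\le\lambda d/s\to0$. After localisation and passage to the limit, the first integral in \eqref{eq:two} is at most $2\int_{s_0}^\infty\E\tr C_s^3\,\md s$. By \eqref{eq:trC2}, this is at most $2\lambda^2d$.

\paragraph{Bounding the second integral.} For any scalar random variable $\phi$ with finite conditional variance, the hypothesis and Cauchy--Schwarz give
\begin{equation}\label{eq:covvar}
|\Cov(\phi,X|\cF_s)|^2\le\lambda\Var(\phi|\cF_s).
\end{equation}
Third cumulants are third central moments, so $\nabla\tr C_s=\Cov(|X-m_s|^2,X|\cF_s)$. Hence
\[
\E|\nabla\tr C_s|^2\le\lambda\,\omega(s),\qquad \omega(s):=\E\Var(|X-m_s|^2\mid\cF_s).
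\]
We give two estimates for $\omega$.

The first uses the second-order Stein formula \citep{bellec2021}: if $z\sim\cN(0,I)$ and $\Gamma$ is a Lipschitz vector field, then
\[
\E\big(z\cdot\Gamma(z)-\operatorname{div}\Gamma(z)\big)^2=\E|\Gamma(z)|^2+\E\tr\big((\nabla\Gamma(z))^2\big).
\]
Write $\theta_s=sX+\sqrt s\,z$ and $R=\theta_s/s-m_s=\E[z/\sqrt s\mid\theta_s]$. Then $X-m_s=R-z/\sqrt s$, and so
\[
|X-m_s|^2=|R|^2+z\cdot\Gamma,\qquad \Gamma=\frac zs-\frac{2R}{\sqrt s}.
\]
For fixed $X$, we have $\nabla_z\Gamma=2C_s-I/s$, which is bounded. Both $|R|^2$ and $\operatorname{div}_z\Gamma$ are functions of $\theta_s$. Since $\E[R\cdot z/\sqrt s]=\E|R|^2$, we also have $\E|\Gamma|^2=d/s^2$. Applying the formula conditionally on $X$ gives
\begin{equation}\label{eq:omega1}
\omega(s)\le\E(z\cdot\Gamma-\operatorname{div}_z\Gamma)^2=\frac d{s^2}+\E\tr\big((2C_s-I/s)^2\big)\le\frac{2d}{s^2}+4\E\tr C_s^2 .
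\end{equation}

The second estimate is for small $s$. Fix $s$, and let $s'=s+1/\lambda$ and $\phi=|X-m_s|^2$. Since $X-m_s=R-z/\sqrt s$, the variable $\phi$ is square integrable. For $r\ge s$, put $u(r)=\E\Var(\phi|\cF_r)$. Apply \eqref{eq:filter} conditionally on $\cF_s$, and then \eqref{eq:covvar}. The function $u$ is absolutely continuous and, almost everywhere,
\[
u'(r)=-\E|\Cov(\phi,X|\cF_r)|^2\ge-\lambda u(r).
\]
Thus $\omega(s)=u(s)\le e\,u(s')$. Now expand
\[
\phi=|X-m_{s'}|^2+2(X-m_{s'})\cdot(m_{s'}-m_s)+|m_{s'}-m_s|^2 .
\]
The last term is $\cF_{s'}$-measurable, so $u(s')\le2\omega(s')+8\lambda\E|m_{s'}-m_s|^2$. By \eqref{eq:omega1}, $\omega(s')\le6\lambda^2d$. Also $\E|m_{s'}-m_s|^2\le\E\tr C_s\le\lambda d$. Therefore
\begin{equation}\label{eq:omega2}
\omega(s)\le20e\,\lambda^2d .
\end{equation}

Use \eqref{eq:omega2} for $s\le1/\lambda$, and \eqref{eq:omega1} with \eqref{eq:trC2} for $s>1/\lambda$. This gives
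\[
\int_{s_0}^\infty\omega(s)\,\md s\le(20e+2+4)\lambda d\le61\lambda d,
\]
which proves the second bound in \eqref{eq:two}. \qed

\end{document}
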